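# ON THE OPTIMALITY OF POTENTIAL FLOW IN BOUNDARY VELOCITY CONTROL OF A SPHERE AT HIGH REYNOLDS NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dissipation of steady Navier–Stokes flow past a sphere is minimized over boundary velocities with zero net flux, and the viscosity is sent to zero. For tangential controls, and among axisymmetric flows without swirl, the minimum is asymptotic to Levich's value and the optimal flows converge to potential flow. For normal controls (blowing and suction) the optimal flows remain rotational: Hill's spherical vortex is a limit of controlled viscous flows, and it dissipates about 21 percent less than the admissible potential flow. If the control tends to zero, the ratio of dissipation to viscosity is shown to diverge, again for axisymmetric flows without swirl.

**Key words.** optimal control, Navier–Stokes equations, boundary control, inviscid limit, capacity, Hill's vortex

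**AMS(MOS) subject classifications.** 49J20, 35Q30, 76D05, 76D55

## 1. Introduction

Gunzburger, Hou, and Svobodny [8] posed the problem of choosing the velocity $\mathbf g$ on the surface of a body, within a closed convex set $\mathcal U$, so as to minimize the dissipation of the steady flow,
$$J(\mathbf v)=\nu E(\mathbf v),\qquad E(\mathbf v)=\frac12\int_\Omega|\nabla\mathbf v+\nabla\mathbf v^T|^2dx .$$
They obtained an optimal solution and a minimum principle at each fixed viscosity $\nu$. We ask what the optimal flows become as $\nu\to0$, and in particular *whether optimal control removes the vorticity*. We place the outer boundary at infinity, where the velocity is the unit vector $\mathbf e$ along the $z$-axis.

The question is suggested by the absence of a control cost from $J$. A potential flow solves the Navier–Stokes equations for every $\nu$, so it competes as soon as its boundary value lies in $\mathcal U$. For the unit sphere, with $R=|x|$, there are two natural candidates:
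$$\mathbf v_t=\nabla\Big(z+\frac z{2R^3}\Big),\quad E(\mathbf v_t)=12\pi;\qquad \mathbf v_n=\nabla\Big(z-\frac z{R^3}\Big),\quad E(\mathbf v_n)=48\pi .$$
The first is tangent to the sphere and is maintained by a moving surface. The second is normal to it and is maintained by blowing and suction, the mechanism used in the application in [8]. Helmholtz's minimum principle ignores inertia and gives only the lower bounds $4\pi$ and $16\pi/3$ for these two kinds of control. A sharp bound must account for competitors with eddies of any number, size, and sign.

The answer depends on the direction of the control. Call a flow *symmetric* if it is axisymmetric without swirl.

* For tangential controls, the minimum of $E$ over symmetric flows tends to $12\pi$, and the optimal flows tend to $\mathbf v_t$ (Theorem 1). Potential flow is optimal in the same sense for nearly spherical bodies of revolution (Theorem 3).
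* For symmetric flows past any smooth body of revolution diffeomorphic to a ball, $E\to\infty$ if the viscosity and the control both tend to zero (Theorem 4).
* For normal controls on the sphere, the upper limit of the minimum is at most $(30\sqrt2-\frac92)\pi\approx37.93\pi$, and the optimal flows, symmetric or not, retain a definite amount of vorticity (Theorem 5). The control that beats $\mathbf v_n$ has, in the limit, the opposite sign and one quarter of the amplitude.

The closest earlier work combines computation with low Reynolds number analysis. For a circular cylinder with a moving surface, the results of Shukla and Arakeri [20] suggest that potential flow becomes optimal at infinite Reynolds number. Giri [7] studied blowing and suction; his optimal profiles for the cylinder suck upstream and blow downstream, as $\mathbf v_n$ does. The value $12\pi\nu$ is the drag found formally for a spherical bubble by Levich [11] and Moore [13]. Minimum dissipation theorems without inertia are given in [14]. We know of no earlier proof of global optimality in the inviscid limit.

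Our lower bounds combine a form of the Prandtl–Batchelor theorem ([2]; cf. [3]), proved here without assumptions on the streamline pattern, with the classical correspondence between axisymmetric flow and potential theory in five dimensions (cf. [17], [15], and [1]).

**1.1. Notation.** The body $\mathcal B\subset\mathbb R^3$ is smooth, diffeomorphic to a closed ball, and invariant under rotation about the $z$-axis, with the origin in its interior. Its boundary is $\Gamma$, its exterior is $\Omega$, and the unit normal $\mathbf n$ points into $\Omega$. The curvature of a meridian is $\kappa$, so that $\kappa=1$ on the unit sphere. We use cylindrical coordinates $(r,\varphi,z)$ and the polar angle $\theta$. The meridian section $\Pi\subset\{r>0\}$ of $\Omega$ is simply connected.

A symmetric solenoidal field with no net flux through $\Gamma$ has a stream function $\psi=r^2U$ that vanishes on the axis:
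$$v_z=\frac{\psi_r}r,\qquad v_r=-\frac{\psi_z}r,\qquad \boldsymbol\omega=\operatorname{curl}\mathbf v=-rq\,\mathbf e_\varphi,\qquad q=\Delta_5U .$$
Here $\Delta_5=\partial_r^2+3r^{-1}\partial_r+\partial_z^2$ is the Laplacian of $\mathbb R^5=\mathbb R^4\times\mathbb R$, with $r$ the radius in $\mathbb R^4$. The vorticity equation reads
$$\mathbf v\cdot\nabla q=\nu\Delta_5q .\tag{1.1}$$
The sets in $\mathbb R^5$ corresponding to $\mathcal B,\Gamma,\Omega$ are $\mathcal B',\Gamma',\Omega'$. For functions of $(r,z)$, volume and surface measure there are $\pi r^2$ times those in $\mathbb R^3$. The unit sphere $S^4$ has area $8\pi^2/3$. We write $\dot H^1=\{w\in L^{10/3}(\mathbb R^5):\nabla w\in L^2\}$.

## 2. The optimization problem: tangential control at small viscosity

The constraint is
$$-\nu\Delta\mathbf v+\mathbf v\cdot\nabla\mathbf v+\nabla p=0,\qquad\nabla\cdot\mathbf v=0\quad\text{in }\Omega,\qquad \mathbf v|_\Gamma=\mathbf g .\tag{2.1}$$
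Throughout, controls satisfy $\int_\Gamma\mathbf g\cdot\mathbf n=0$, and $\mathcal U$ is a closed convex set of controls in $\mathbf H^{1/2}(\Gamma)$.

**2.1. Existence of an optimal solution.**

DEFINITION 1. A *flow* is a weak solution of (2.1) with $\nabla\mathbf v\in L^2(\Omega)$ and $\mathbf v-\mathbf e\in L^6(\Omega)$. It is *admissible* if $\mathbf g\in\mathcal U$.

DEFINITION 2. We let $m(\nu,\mathcal U)$ be the infimum of $E$ over admissible flows, and $m_s(\nu,\mathcal U)$ the infimum over symmetric admissible flows. A flow that attains the infimum under consideration is *optimal*.

Flows are smooth in $\Omega$ (cf. [4]). For $\mathbf w\in L^6$ with $\nabla\mathbf w\in L^2$, the Korn, Sobolev, and trace inequalities (cf. [10], [4]) give
$$\|\nabla\mathbf w\|_{L^2}+\|\mathbf w\|_{L^6}+\|\mathbf w\|_{H^{1/2}(\Gamma)}\le CE(\mathbf w)^{1/2}.\tag{2.2}$$
Weak and strong convergence of velocity fields refer to this norm.

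LEMMA 2.1. *Each infimum in Definition 2 is attained if it is finite.*

*Proof.* We argue as in [8]. By (2.2), a minimizing sequence has a weakly convergent subsequence. This converges in $L^2_{\rm loc}$, so the limit solves (2.1). Symmetry is preserved, $\mathcal U$ is weakly closed, and $E$ is weakly lower semicontinuous. □

For a solenoidal field the integrand of $E$ is $|\boldsymbol\omega|^2+2\nabla\cdot(\mathbf v\cdot\nabla\mathbf v)$. The divergence theorem and density give
$$E(\mathbf v)=\int_\Omega|\boldsymbol\omega|^2+2\int_\Gamma\kappa|\mathbf g|^2\quad\text{if $\mathbf v$ is symmetric and }\mathbf g\cdot\mathbf n=0,\tag{2.3}$$
$$E(\mathbf v)=\int_\Omega|\boldsymbol\omega|^2+4\int_\Gamma|\mathbf g|^2\quad\text{if $\Gamma$ is the unit sphere and }\mathbf g\times\mathbf n=0.\tag{2.4}$$

**2.2. The structure of inviscid limits.**

DEFINITION 3. An *impermeable limit* is a weak limit $\mathbf v$ of symmetric flows $\mathbf v_k$ with $\nu_k\to0$, $\sup E(\mathbf v_k)<\infty$, and $\|\mathbf g_k\cdot\mathbf n\|_{L^1(\Gamma)}\to0$.

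Extend the $\mathbf v_k$ into $\mathcal B$ as symmetric solenoidal fields with bounded $H^1$ norms. Then $2\pi\psi_k(r,z)$ is the flux through a disk of radius $r$. The traces of $\mathbf v_k-\mathbf e$ on planes are bounded in $L^4$, so
$$|\psi_k-r^2/2|\le Cr^{3/2}.\tag{2.5}$$
On $\Gamma$ we have $2\pi|\psi_k|\le\|\mathbf g_k\cdot\mathbf n\|_{L^1}$. On bounded parts of $\Pi$ away from the axis, $\psi_k$ is bounded in $H^2$, and so converges to $\psi$ uniformly and in $H^1$. In particular, $\psi$ satisfies (2.5) and vanishes on $\Gamma$.

LEMMA 2.2. *For an impermeable limit, $q$ is constant on each component of $O=\{\psi\ne0\}\cap\Pi$.*

*Proof.* We first bound the gradient of a truncation of $q_k$, a device used in the plane in [6]. Let $\beta(t)=\int_0^t\arctan s\,ds$ and $0\le\eta\in C_0^\infty(\mathbb R\setminus\{0\})$. For large $k$, the support of $\eta(\psi_k)$ misses $\Gamma$. By (2.5) it lies in a fixed strip $C^{-1}\le r\le C$. Since $0\le\beta(t)\le\min(t^2,2|t|)$,
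$$\beta(q_k)\,(1+|q_k|+|\mathbf v_k|^2)\le C\,(q_k^2+|\mathbf v_k-\mathbf e|^6),\tag{2.6}$$
and the right side has bounded integral over the part of $\Pi$ in this strip.

Let $\chi_L=\chi(z/L)$, where $\chi\in C_0^\infty(-2,2)$, $0\le\chi\le1$, and $\chi=1$ on $[-1,1]$. By (1.1),
$$\beta''(q_k)|\nabla q_k|^2=\Delta_5\beta(q_k)-\nu_k^{-1}\mathbf v_k\cdot\nabla\beta(q_k).$$
Multiply by $r\eta(\psi_k)\chi_L$ and integrate by parts over $\Pi$. Because $\mathbf v_k\cdot\nabla\psi_k=0$, the factor $\nu_k^{-1}$ survives only in a term containing $\partial_z\chi_L$. By (2.6), all terms with derivatives of $\chi_L$ vanish as $L\to\infty$ with $k$ fixed. We obtain
$$\int_\Pi\eta(\psi_k)\beta''(q_k)|\nabla q_k|^2r\,dr\,dz=\int_\Pi\beta(q_k)\big[\eta''(\psi_k)|\mathbf v_k|^2+\eta'(\psi_k)q_k\big]r^3dr\,dz\le C_\eta .\tag{2.7}$$

Thus $\tau_k=\arctan q_k$ is bounded in $H^1_{\rm loc}(O)$. By (1.1), it obeys the maximum and minimum principles on domains compactly contained in $\Pi$. For concentric disks in $O$ of radii $a<a_0$, integration over the intermediate circles gives
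$$(\operatorname{osc}_{B_a}\tau_k)^2\log(a_0/a)\le2\pi\int_{B_{a_0}}|\nabla\tau_k|^2 .$$
A subsequence therefore converges to some $\tau$, locally uniformly in $O$ and weakly in $H^1_{\rm loc}(O)$. By (2.7), $\nabla\tau\in L^2(\{\psi\in I\})$ for every compact interval $I\not\ni0$. Moreover,
$$\mathbf v_k\cdot\nabla\tau_k=\nu_k\big(\Delta_5\tau_k-\beta'''(q_k)|\nabla q_k|^2\big),\qquad|\beta'''|\le\beta'',$$
so (2.7) implies $\mathbf v\cdot\nabla\tau=0$ in $O$.

Now let a path $P\subset O$ join $x_0$ to $x_1$. Choose $\eta=1$ near $\psi(P)$ and take $L$ large. For large $k$, the smooth function $\phi_k=\eta(\psi_k)\chi_L$ equals $1$ on $P$ and is supported in a fixed compact set $Q\subset O$. For almost every $t\in(0,1)$, the level set $\{\phi_k=t\}$ is a finite union of smooth Jordan curves, one of which encloses $P$. The interior of that curve lies in $\Pi$, since $\Pi$ is simply connected. For any smooth $\tilde\tau$, the maximum principle gives
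$$|\tau_k(x_0)-\tau_k(x_1)|\le2\sup_Q|\tau_k-\tilde\tau|+\int_{\{\phi_k=t\}}|\partial_s\tilde\tau|\,ds .$$
Integrate over $t\in(0,1)$. By the coarea formula the last term contributes at most $\int|\nabla^\perp\phi_k\cdot\nabla\tilde\tau|$. Let $k\to\infty$, and then let $\tilde\tau\to\tau$ uniformly and in $H^1$ near $Q$. Since $\nabla^\perp\psi\cdot\nabla\tau=0$,
$$|\tau(x_0)-\tau(x_1)|\le\int_\Pi\eta(\psi)|\partial_z\chi_L||\nabla\tau|\,dr\,dz\le CL^{-1/2}.$$
Hence $\tau$ is constant on each component. The local $L^2$ bound on $q_k$ excludes the values $\pm\pi/2$, and so $q=\tan\tau$ in $O$. □

We next interpret an impermeable limit as a charge distribution in $\mathbb R^5$. Extend $\mathbf v$ and $\psi$ by zero into the body, and put
$$u=1-2U,\qquad\rho=2q\ \text{ in }\Omega',\qquad\sigma=-\partial_nu\ \text{ on }\Gamma',\qquad\mu=\rho\,dx+\sigma\,dS .$$
Then $u=1$ on $\mathcal B'$ and $|\sigma|=2|\mathbf g|/r$. Formula (2.3) becomes
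$$4\pi E(\mathbf v)=\int_{\Omega'}\rho^2+2\int_{\Gamma'}\kappa\sigma^2 .\tag{2.8}$$

LEMMA 2.3. *For an impermeable limit, $u\in\dot H^1$ and $-\Delta_5u=\mu$. There is a set $K\supset\mathcal B'$ of finite measure, outside which $\rho=0$, and a function $u_K\in\dot H^1$, equal to $1$ on $K$, such that*
$$\int_{\mathbb R^5}|\nabla u_K|^2=\mu(\mathbb R^5).\tag{2.9}$$

*Proof.* By (2.5), one component $D$ of $\{\psi>0\}$ contains all points with large $r$. On $D$ the function $\rho$ is constant and square integrable, hence zero. Regard $D$ as a subset of $\mathbb R^5$ and let $K$ be its complement.

Let $a(z)$ be the largest $r\ge0$ with $\psi(r,z)=0$. Then $a$ is bounded and $K\subset\{r\le a(z)\}$. When $a(z)>0$, the mean of $v_z-1$ over the disk of radius $a(z)$ is $-1$. Hence $\pi\int a^2dz\le\int_{\mathbb R^3}|\mathbf v-\mathbf e|^6$, and $|K|<\infty$. It follows that $\rho\in L^1\cap L^2$, so $\mu$ is a finite signed measure in the dual of $\dot H^1$.

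We have $|u|\le Cr^{-1/2}$ and $r|\nabla u|\le C(1+|u|+|\mathbf v|)$, so $u$ and $\nabla u$ are locally square integrable in $\mathbb R^5$. The axis has capacity zero. Thus $u\in H^1_{\rm loc}$, and the equation $-\Delta_5u=\mu$, valid off the axis, holds everywhere. The difference between $u$ and the Newtonian potential of $\mu$ is harmonic, and its means over large balls tend to zero. It therefore vanishes, and $u\in\dot H^1$.

Set $u_K=u$ on $D$ and $u_K=1$ on $K$. Off the axis, $u$ is continuous and $D$ is a component of $\{u<1\}$. Hence $\nabla u_K=1_D\nabla u$, and $u_K\in\dot H^1$ because $|K|<\infty$. Finally,
$$\int|\nabla u_K|^2=\int\nabla u\cdot\nabla u_K=\int u_K\,d\mu=\mu(\mathbb R^5).\qquad\square$$

**2.3. The lower bound.** The main result of this section follows. We denote the trace of $\mathbf v_t$ by $\mathbf g_t=\frac32(\mathbf e-(\mathbf e\cdot\mathbf n)\mathbf n)$.

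THEOREM 1. *Let $\Gamma$ be the unit sphere, and suppose that $\mathbf g\cdot\mathbf n=0$ for all $\mathbf g\in\mathcal U$.*

(a) *If $\mathbf g_t\in\mathcal U$, then $m_s(\nu,\mathcal U)\to12\pi$ as $\nu\to0$. The optimal symmetric flows converge strongly to $\mathbf v_t$, and their controls converge to $\mathbf g_t$ in $\mathbf H^{1/2}(\Gamma)$.*

(b) *If $\mathbf g_t\notin\mathcal U$, then $\liminf_{\nu\to0}m_s(\nu,\mathcal U)>12\pi$.*

We need the isocapacitary inequality, which follows from symmetric decreasing rearrangement.

THEOREM 2 (Pólya and Szegő [18]; cf. [21]). *If $w\in\dot H^1$ and $w\ge1$ on a set of measure $|S^4|b^5/5$, then $\int|\nabla w|^2\ge3|S^4|b^3$.*

*Proof of Theorem 1.* Let $\mathbf v$ be any impermeable limit, and define $b\ge1$ by $|K|=|S^4|b^5/5$. By Theorem 2, (2.9), the Cauchy–Schwarz inequality, and (2.8),
$$9|S^4|^2b^6\le\Big(\int_{K\setminus\mathcal B'}\rho+\int_{\Gamma'}\sigma\Big)^2\le4\pi E(\mathbf v)\Big(|K\setminus\mathcal B'|+\int_{\Gamma'}\frac1{2\kappa}\Big).\tag{2.10}$$
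The last factor equals $|S^4|(2b^5+3)/10$. Consequently
$$E(\mathbf v)\ge\frac{60\pi b^6}{2b^5+3}.\tag{2.11}$$
The right side is strictly increasing in $b$ and equals $12\pi$ at $b=1$. If $b=1$, then $\rho=0$, so $u=R^{-3}$ in $\Omega'$ and $\mathbf v=\mathbf v_t$. Thus every impermeable limit other than $\mathbf v_t$ has $E>12\pi$.

Suppose that $\nu_k\to0$ and $m_s(\nu_k,\mathcal U)\to l\le12\pi$. A subsequence of the optimal flows has an impermeable limit with $E\le l$ and with trace in $\mathcal U$. This limit must be $\mathbf v_t$, so $l=12\pi$ and $\mathbf g_t\in\mathcal U$. This proves (b).

In case (a), $m_s\le12\pi$ for every $\nu$, so the argument applies along a subsequence of any sequence $\nu_k\to0$. Weak convergence and $E(\mathbf v_k)\to E(\mathbf v_t)$ give $E(\mathbf v_k-\mathbf v_t)\to0$, and (2.2) completes the proof. □

## 3. Other bodies of revolution

For a general body, let $u_0\in\dot H^1$ be equal to $1$ on $\mathcal B'$ and harmonic outside, and put $\sigma_0=-\partial_nu_0$. In this section $\mathbf v_t$ denotes the potential flow with $U=(1-u_0)/2$, and $\mathbf g_t$ is its trace.

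THEOREM 3. *If the surface of revolution $\Gamma$ is sufficiently close in $C^3$ to the unit sphere, then Theorem 1 holds with $E(\mathbf v_t)$ in place of $12\pi$.*

*Proof.* Let $\mathbf v$ be an impermeable limit and $V=|K\setminus\mathcal B'|$. If $V=0$, then $\mathbf v=\mathbf v_t$. It suffices to show that $V>0$ implies $E(\mathbf v)>E(\mathbf v_t)$.

Put $M=\max_{\Gamma'}2\kappa\sigma_0$. For the sphere, $M=6$ and $|\nabla u_0|^2=9u_0^{8/3}$. By the Schauder estimates we may assume that $\kappa>0$, that $M\le7$, and that $|\nabla u_0|^2\ge6$ at the points of $\Omega'$ where $u_0\ge9/10$.

If $f\in\dot H^1$ is harmonic in $\Omega'$, then $\int\nabla f\cdot\nabla(u-u_0)=0$, that is,
$$\int_{\Omega'}\rho f+\int_{\Gamma'}(\sigma-\sigma_0)f=0 .\tag{3.1}$$
Taking $f=u_0$ and using (2.9), we find
$$\Lambda:=\int|\nabla(u_K-u_0)|^2=\mu(\mathbb R^5)-\int_{\Gamma'}\sigma_0=\int_{\Omega'}\rho(1-u_0).$$
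Next take $f=2\kappa\sigma_0$ on $\Gamma'$. The maximum principle gives $0\le f\le Mu_0$ in $\Omega'$, so $f_1=f+M(1-u_0)$ lies in $[0,M]$. By (2.8) and (3.1),
$$4\pi\big(E(\mathbf v)-E(\mathbf v_t)\big)\ge\int(\rho^2-2\rho f)=2M\Lambda+\int_{K\setminus\mathcal B'}(\rho^2-2\rho f_1)\ge2M\Lambda-M^2V.\tag{3.2}$$

Write $V=V_1+V_2$, where $V_1$ is the measure of the part on which $u_0\ge9/10$. Since $\nabla u_K=0$ almost everywhere on $K$, we have $\Lambda\ge6V_1$. Theorem 2, applied to $10(u_K-u_0)$, gives $\Lambda\ge cV_2^{3/5}$ with an absolute constant $c$. Hence there is an absolute $V_0>0$ such that $V\le V_0$ implies $\Lambda\ge12V_2$, and therefore $\Lambda\ge4V$. For $0<V\le V_0$, the right side of (3.2) is then at least $M(8-M)V>0$.

If $V>V_0$, we use (2.10). As $\Gamma$ approaches the sphere, its last factor is $|S^4|(2b^5+3+o(1))/10$, while $b^5\ge1+5V_0/|S^4|-o(1)$. Thus $E(\mathbf v)$ exceeds $12\pi$ by a fixed amount, whereas $E(\mathbf v_t)\to12\pi$. □

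Without control, a bound $J\le C\nu$ is impossible for symmetric flows.

THEOREM 4. *Let $\mathcal B$ be any body as in §1.1. If $\mathbf v_k$ are symmetric flows with $\nu_k\to0$ and $\|\mathbf g_k\|_{L^1(\Gamma)}\to0$, then $E(\mathbf v_k)\to\infty$.*

*Proof.* Otherwise there is an impermeable limit with $\sigma=0$. By Lemma 2.3, $U-\frac12\in\dot H^1$ and $\Delta_5U=q\in L^2(\mathbb R^5)$, so $\nabla^2U\in L^2$. Also $U=0$ near the origin.

By Lemma 2.2, $qU=\sum_jq_jU1_{O_j}$, where the $O_j$ are the components of $O$ and the $q_j$ are constants. The series converges in $W^{1,1}_{\rm loc}(\mathbb R^5)$, and hence $\nabla(qU)=q\nabla U$. We test this with the field $xR^{-7}$, whose divergence is $-2R^{-7}$:
$$\int_{\mathbb R^5}\Delta_5U\,(x\cdot\nabla U-2U)R^{-7}dx=0 .$$
(This multiplier underlies Weiss's monotonicity formula; cf. [12].) Put $R=e^t$ and $U=R^2w$. Then $w\in H^2(\mathbb R\times S^4)$, and the identity becomes
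$$0=\iint(w_{tt}+7w_t+10w+\Delta_{S^4}w)\,w_t=7\iint w_t^2 .$$
Thus $w=0$, which contradicts $U-\frac12\in\dot H^1$. □

*Remark 1.* For $\mathbf g=0$, $J$ is the drag (cf. [4]). So the drag of steady symmetric flow past the body eventually exceeds every multiple of its Stokes value.

## 4. Application to blowing and suction

From now on $\Gamma$ is the unit sphere, $b=\sqrt2$, and $\lambda=15/4$. In spherical components,
$$v_R=2U\cos\theta+U_\theta\sin\theta,\qquad v_\theta=-(RU_R+2U)\sin\theta .\tag{4.1}$$
The control is therefore normal exactly when $U_R+2U=0$ at $R=1$. The flow $\mathbf v_n$ corresponds to $U_n=\frac12+R^{-3}$. The same boundary condition is met by Hill's vortex [9] of radius $b$:
$$U_H=\tfrac38(R^2-2)\quad(R\le b),\qquad U_H=\tfrac12(1-b^3R^{-3})\quad(R\ge b).$$
Its velocity $\mathbf v_H$ has $q=\lambda1_{\{R<b\}}$ and trace $\mathbf g_H=-\frac34\cos\theta\,\mathbf n$, whereas $\mathbf v_n$ has trace $3\cos\theta\,\mathbf n$. By (2.4),
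$$E(\mathbf v_H)=\lambda^2\frac{8\pi}{15}(b^5-1)+3\pi=\Big(30\sqrt2-\frac92\Big)\pi<38\pi .$$
The field $\mathbf v_H$ solves only the Euler equations, and we must approximate it by exact viscous flows.

THEOREM 5. (a) *For all small $\nu$ there are symmetric flows with normal controls such that, as $\nu\to0$, the flows converge strongly to $\mathbf v_H$ and the controls converge uniformly to $\mathbf g_H$.*

(b) *Let $\mathcal U$ consist of the normal controls with $|\mathbf g|\le M$, where $\frac34<M\le\infty$. Then*
$$\limsup_{\nu\to0}m(\nu,\mathcal U)\le\limsup_{\nu\to0}m_s(\nu,\mathcal U)\le\Big(30\sqrt2-\frac92\Big)\pi .$$
*For small $\nu$, the optimal flows for either problem satisfy $\int_\Omega|\boldsymbol\omega|^2>\pi/16$. So do all their weak limits as $\nu\to0$.*

We will prescribe the vorticity on the sphere and read off the control afterwards. Vorticity is emitted only on streamlines that return to the sphere, so exponentially little of it reaches the wake.

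Let $A=\{1\le R\le2\}\subset\mathbb R^5$. For $f\in L^2\cap L^{10}(\Omega')$, let $Gf$ be the decaying solution of
$$\Delta_5\phi=f\ \text{ in }\Omega',\qquad\phi_R+2\phi=0\ \text{ at }R=1.$$
It is the sum of a Newtonian potential and a harmonic corrector. The corrector exists and is unique because $\partial_R+2$ multiplies the exterior harmonic of degree $k$ by $-(k+1)$ at $R=1$. It is $O(R^{-3})$, with gradient $O(R^{-4})$. The $W^{2,10}$ estimates (cf. [5]) give
$$\|Gf\|_{C^{1,1/2}(A)}\le C(\|f\|_{L^2}+\|f\|_{L^{10}}),\tag{4.2}$$
and likewise on larger shells. Note that $U_H=U_n+G(\lambda1_{\{R<b\}})$. To describe the wake, put
$$\xi=R+z,\qquad s=R-z,\qquad W_\ell=(1+\xi)^{-5/3}(\ell+s)^{-9}.$$

For small $\delta$ and $\nu\le\delta^2$, let $X$ be the set of axisymmetric pairs $(h,f)$, with $h\in C(S^4)$ and $f$ measurable on $\Omega'$, such that $\|h\|_\infty\le\delta$ and
$$|f|\le\lambda\ \text{ in }A,\qquad\int_A|f|\le\delta^{20},\qquad|f|\le\nu W_1\ \text{ for }R>2 .\tag{4.3}$$
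To each pair we associate
$$U=U_n+G(\lambda1_{\{R<b+h\}}+f),$$
together with its stream function $\psi$ and velocity $\mathbf v$.

LEMMA 4.1. *For small $\delta$, the following hold uniformly on $X$.*

(i) *$\|U-U_H\|_{C^{1,1/2}(A)}\le C\delta^{1/10}$, and $U_R\ge1/5$ in $A$. Within $A$, the set $\{U<0\}$ equals $\{R<b+\mathcal H\}$, where $\mathcal H=\mathcal H(h,f)$ is bounded in $C^1(S^4)$.*

(ii) *$\|\mathcal H-Th\|_\infty=o(\delta)$, where $T$ is a fixed compact operator on $C(S^4)$ and $I-T$ is invertible.*

(iii) *$|\mathbf v-\mathbf e|\le C(R^{-3}+\nu R^{-1/2})$ for $R\ge8$.*

*Proof.* Since $r^2=\xi s$ and $(1+\xi)(1+s)\ge R$, we have $rW_1\le R^{-7/6}(1+s)^{-7}$. The area element on a sphere in $\mathbb R^3$ is $2\pi R\,ds$, so
$$\|rW_1\|_{L^2(\mathbb R^3\cap\{R>a\})}\le Ca^{-1/6}.\tag{4.4}$$
In particular $W_1\in L^2(\Omega')$. By (4.2), $\|Gf\|_{C^{1,1/2}(A)}\le C\delta^2$, and the contribution of $h$ is $O(\delta^{1/10})$. As $\partial_RU_H>1/4$ in $A$, (i) follows from the implicit function theorem.

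Near the sphere $R=b$, the kernel $G(x,y)$ is a multiple of $|x-y|^{-3}$ plus a smooth function. For $\hat x\in S^4$ and $R$ near $b$,
$$U(R\hat x)-U_H(R)=\lambda\int_{S^4}\int_b^{b+h(\hat y)}G(R\hat x,t\hat y)\,t^4dt\,d\hat y+O(\delta^2).$$
The kernel is dominated by the integrable function $C|\hat x-\hat y|^{-3}$. So the right side is $O(\delta)$, and $\mathcal H=O(\delta)$. Set $R=b+\mathcal H(\hat x)$ and use $\partial_RU_H(b)=3b/4$. Dominated convergence, which is uniform in $\hat x$ by rotation invariance, gives $\mathcal H=Th+o(\delta)$, where
$$Th(\hat x)=-5b^3\int_{S^4}G(b\hat x,b\hat y)h(\hat y)\,d\hat y .$$
This weakly singular operator is compact. As for Hill's vortex in free space (cf. [16], [19]), spherical harmonics diagonalize it. In degree $k$ the single layer potential is proportional to $R^k+\frac{k+2}{k+1}R^{-k-3}$ for $R<b$, and to $R^{-k-3}$ for $R>b$. The jump relation then gives the eigenvalue
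$$\frac5{2k+3}\Big(1+\frac{k+2}{k+1}\,2^{-k-3/2}\Big).$$
This number is irrational, hence different from $1$, and (ii) follows from the Fredholm alternative.

In (iii), $U_n$, the corrector, and the sources in $A$ contribute $O(R^{-3})$. The remainder is the Biot–Savart integral in $\mathbb R^3$ of a vorticity bounded by $\nu rW_1$. Split this integral at the distances $R^{2/3}$ and $R/2$ from the point of evaluation. By the pointwise bound on $rW_1$, (4.4), and the Cauchy–Schwarz inequality, the three parts are at most $C\nu$ times
$$R^{-7/6}R^{2/3},\qquad R^{-1/6}R^{-1/3},\qquad R^{-1/2}.\qquad\square$$

Fix a smooth $F:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-4]$ and to $0$ on $[-3,\infty)$. Regard $\mathbf v$ as a locally Hölder continuous field on $\overline{\Omega'}$, and consider the linear problem
$$\mathbf v\cdot\nabla\tilde q=\nu\Delta_5\tilde q\ \text{ in }\Omega',\qquad\tilde q=\lambda F(\psi/c)\ \text{ at }R=1,\qquad\tilde q\to0\ \text{ at infinity}.\tag{4.5}$$

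LEMMA 4.2. *For each small $\delta$ there are $c,\nu_0>0$ such that, for $\nu<\nu_0$ and $(h,f)\in X$, problem (4.5) has a unique solution, and $\tilde f=\tilde q-\lambda1_{\{R<b+\mathcal H\}}$ satisfies (4.3).*

*Proof.* We begin with a barrier at infinity. On functions of $(\xi,s)$,
$$R\,\partial_z=\xi\partial_\xi-s\partial_s,\qquad R\,\Delta_5=2(\xi\partial_\xi^2+2\partial_\xi+s\partial_s^2+2\partial_s).$$
Take $\ell=20\nu$ and $t=s/(\ell+s)$. For small $\nu$,
$$\frac{R(\partial_z-\nu\Delta_5)W_\ell}{W_\ell}\ge9t^2+\frac95(1-t)-\frac53-3\nu\ge\frac{171}{100}-\frac53-3\nu\ge\frac1{25}.$$
Also $|\nabla W_\ell|\le C(\nu R)^{-1/2}W_\ell$. By Lemma 4.1(iii), replacing $\partial_z$ by $\mathbf v\cdot\nabla$ changes the left side by $O(\sqrt\nu)$ when $R\ge1/\nu$. So $W_\ell$ is a supersolution there. Solving on expanding shells with zero outer data now yields a solution of (4.5). By the maximum principle it is unique, hence axisymmetric, and $0\le\tilde q\le\lambda$.

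Next we find a function that increases along the streamlines in the band
$$\Sigma=\{x\in A:-6c\le\psi\le-c\}.$$
Let $\Theta=(\pi/2-\theta)/(16R)$, so that $|\Theta|\le1/8$. On $\Sigma$ we have $U<0$ and $\sin\theta\ge\sqrt c/C$, and (4.1) gives
$$16R^2\,\mathbf v\cdot\nabla\Theta=2|U|\Big(\frac\pi2-\theta\Big)\cos\theta+\sin\theta\Big[RU_R+2U-\Big(\frac\pi2-\theta\Big)U_\theta\Big].$$
The first term is nonnegative. Where $|U|\le1/20$, the bracket is at least $1/20$, by Lemma 4.1(i). Where $|U|>1/20$, we have $\sin^2\theta\le120c$; for small $c$ the first term is then at least $1/10$ and the second is $O(\sqrt c)$. Hence $\mathbf v\cdot\nabla\Theta\ge\gamma$ on $\Sigma$, with $\gamma=\gamma(c)>0$.

On the set $\{x\in A:-5c<\psi<0\}$ we have $\min(r,|U|)^3<5c$. Since $U_R\ge1/5$, its measure is at most $Cc^{1/3}$. Fix $c$ so small that this measure is less than $\delta^{20}/(2\lambda)$.

The functions $\psi$ are bounded in $C^{1,1/2}(A)$. Mollification therefore gives $\psi^\sharp$, bounded in $C^2(A)$ independently of $\nu,h,f$, with
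$$|\psi^\sharp-\psi|\le c/8,\qquad|\mathbf v\cdot\nabla\psi^\sharp|=|\mathbf v\cdot\nabla(\psi^\sharp-\psi)|\le c\gamma/2 .$$
For $j=2$ or $j=5$, set
$$P_\pm=\pm(\psi^\sharp/c+j)-\tfrac12+\Theta,\qquad w_\pm=\exp(P_\pm/\sqrt\nu).$$
On $\Sigma_j=\{x\in A:|\psi/c+j|<1\}\subset\Sigma$ and for small $\nu$,
$$(\mathbf v\cdot\nabla-\nu\Delta_5)w_\pm\ge w_\pm\Big(\frac\gamma{2\sqrt\nu}-|\nabla P_\pm|^2-\sqrt\nu\,\Delta_5P_\pm\Big)>0 .$$
On the two level surfaces that bound $\Sigma_j$ we have $w_++w_-\ge1$. On the part of its boundary at $R=1$, $\tilde q=0$ if $j=2$, and $\tilde q=\lambda$ if $j=5$. Thus $\lambda(w_++w_-)$ bounds $\tilde q$ in $\Sigma_2$ and bounds $\lambda-\tilde q$ in $\Sigma_5$.

Where $\psi=-jc$, we have $P_\pm\le-1/4$. Put $\varepsilon=2\lambda e^{-1/(4\sqrt\nu)}$. One more application of the maximum principle gives
$$\tilde q\le\varepsilon\ \text{ outside }A\cap\{\psi\le-2c\},\qquad\lambda-\tilde q\le\varepsilon\ \text{ in }A\cap\{\psi\le-5c\}.$$
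These bounds and the choice of $c$ yield the first two conditions in (4.3).

Finally, $W_1\ge R^{-11}/C$ and $W_1\le W_\ell\le\ell^{-9}W_1$. For $2<R\le1/\nu$ we thus have $\tilde q\le C\varepsilon\nu^{-11}W_1$. For $R\ge1/\nu$, comparison with $W_\ell$ gives $\tilde q\le C\varepsilon\nu^{-20}W_1$. Both bounds are smaller than $\nu W_1$ for small $\nu$. □

*Proof of Theorem 5.* Define on $X$ the map
$$(h,f)\mapsto\big((I-T)^{-1}(\mathcal H-Th),\ \tilde f\big).$$
By Lemmas 4.1 and 4.2, it takes $X$ into itself when $\delta$ is small and $\nu<\nu_0(\delta)$.

Give $h$ the uniform topology and $f$ the weak topology of $L^2$. Then $X$ is closed, convex, and metrizable. The image is relatively compact, because $\mathcal H$ is bounded in $C^1$ and $T$ is compact. Convergence in $X$ implies convergence of $U$ in $C^1$ on bounded sets, and hence uniform convergence of $\mathcal H$. Elliptic estimates, the uniform decay of $\tilde q$, and uniqueness in (4.5) then give convergence of $\tilde f$ in $L^2$. The map is therefore continuous, and the Schauder–Tychonoff theorem provides a fixed point.

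At a fixed point, $h=\mathcal H$ and $f=\tilde f$, so $\Delta_5U=\tilde q$. Then $U$ is smooth in $\Omega'$ by elliptic regularity, and (1.1) holds. As $\Omega$ is simply connected, there is a pressure for which (2.1) holds. The field $\mathbf v-\mathbf e$ is the Biot–Savart integral of an $L^2$ vorticity plus a decaying harmonic field that is $H^1$ near $\Gamma$. Thus $\mathbf v$ is a flow in the sense of Definition 1. Its control is normal by (4.1), and it has zero net flux because $\psi$ vanishes on the axis.

Let $\delta\to0$ sufficiently slowly as $\nu\to0$. By Lemma 4.1(i), $\mathbf g\to\mathbf g_H$ uniformly. By (4.3) and (4.4), the vorticity converges in $L^2$. Formula (2.4), applied to $\mathbf v-\mathbf v_H$, proves (a), and with it the upper bound in (b).

For the last assertion, let $\mathbf v$ be any solenoidal field with $\nabla\mathbf v\in L^2$, $\mathbf v-\mathbf e\in L^6$, and trace $g\mathbf n$. The field $\mathbf a=R^{-3}\mathbf e\times x$ satisfies $\operatorname{curl}\mathbf a=-\nabla(zR^{-3})$ and $\int_\Omega|\mathbf a|^2=8\pi/3$. Since $\mathbf v-\mathbf v_n$ has no tangential trace,
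$$\int_\Omega\boldsymbol\omega\cdot\mathbf a=-\int_\Omega(\mathbf v-\mathbf v_n)\cdot\nabla(zR^{-3})=\int_\Gamma g\cos\theta-4\pi .$$
Write $\int_\Omega|\boldsymbol\omega|^2=\pi y^2$ with $y\ge0$. By (2.4) and the Cauchy–Schwarz inequality,
$$E(\mathbf v)\ge\pi y^2+3\pi\big(4-y\sqrt{8/3}\big)_+^2 .\tag{4.6}$$
For $y\le1/4$ the right side exceeds $38\pi$. The optimal flows for small $\nu$, and their weak limits, have $E\le38\pi$. Hence they have $y>1/4$. □

*Remark 2.* Theorem 5 does not identify the optimal blowing profile, and we do not claim that Hill's vortex is optimal. Minimizing (4.6) over $y$ gives the Stokes value $16\pi/3$, so all limit points of $m(\nu,\mathcal U)$ lie between $16\pi/3$ and $(30\sqrt2-\frac92)\pi$.

*Remark 3.* Symmetry enters Theorems 1, 3, and 4 through the stream function and the maximum principle for $q$. We do not know whether swirling or nonaxisymmetric flows with tangential control can improve on $12\pi$ in the limit.
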